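# Root-n Inference in Semiparametric Generalized Linear Models with Nearly as Many Covariates as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized linear model with an unknown base measure when the number of covariates is any fixed fraction $\kappa<1$ of the sample size, the design is arbitrary, and nothing is sparse. We prove three results for bounded responses. (i) An estimator computed from one linear system estimates every contrast with an error of the order of the least squares standard error, provided that the base measure has finite Fisher information for location. Unknown truncation, discontinuous selection and added point masses cost at most logarithmic factors. (ii) When no observation is too influential, a closed form variance estimator gives asymptotically exact confidence intervals and tests. (iii) Finite Fisher information is necessary for the root-$n$ rate over all designs, even if the base measure is known. In the worst design, our estimator also attains the optimal constant for weak signals. A thinning step extends the method to unbounded responses.

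## 1 Introduction

Many regression studies adjust for a number of covariates comparable to the sample size, with no reason to expect that most coefficients vanish. In the linear model this causes little trouble, because least squares is unbiased for every design of full column rank. In other models, the errors in the nuisance coefficients add up to a bias that can be as large as the coefficient of interest (Neyman and Scott, 1948; Sur and Candès, 2019).

Ning, Zhao and Liu (2014) developed high dimensional inference for the semiparametric generalized linear model
$$\mathbb P(Y_i\in dy)=\exp\{\theta_i y-b(\theta_i)\}\,F(dy),\qquad \theta_i=x_i^T\beta, \tag{1.1}$$
in which both $\beta\in\mathbb R^d$ and the base measure $F$ are unknown. They control the bias by assuming that two vectors are sparse, namely $\beta$ and a column of the inverse Hessian. We ask what is possible when neither is sparse. Two examples show where this question arises.

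**Example 1: Selection Bias with Many Controls.** The response follows a linear model with many dense covariates, and a unit is recorded with a probability that depends on its response in an unknown way. Least squares is then biased. Selection also distorts the law of the covariates, so corrections derived for Gaussian designs do not apply.

**Example 2: Heterogeneity through Many Fixed Effects.** The data come from many overlapping sources, and each source has its own effect. If there are boundedly many observations per effect, then $d\asymp n$, and the individual linear predictors $\theta_i$ cannot be estimated consistently.

Our first contribution is an estimator, *residual score matching*, that works for every design of rank at most $\kappa n$. It uses no estimate of $\beta$ or of any $\theta_i$. Its analysis rests on an exact identity, valid for every $F$, that writes a contrast of $\beta$ as the average derivative of an analytic function (Lemma 5.2).

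Our second contribution is a central limit theorem with a consistent variance estimator. It allows base measures with jumps and atoms.

Our third contribution is a matching lower bound. Together with the upper bound, it shows that root-$n$ estimation over all such designs is possible if and only if $F$ has finite Fisher information for location. Knowing $F$ does not change this answer.

**Comparison with Related Works:** For fixed $d$, model (1.1) has been studied through conditional, pairwise and full likelihoods (Kalbfleisch, 1978; Liang and Qin, 2000; Luo and Tsai, 2012). Ning et al. (2014) allow $d\gg n$, but need both sparsity levels to be $o(\sqrt n)$. Our results need $d<n$, so they do not contain theirs. Kouridakis et al. (2026) give polynomial time estimation under an unknown truncation set, with a sample size polynomial in $d$.

Without sparsity, the jackknife gives root-$n$ inference for Z-estimators up to about $d=n^{2/3}$ (Lin et al., 2024). Higher order corrections of smooth functionals reach $d=n^{1-\epsilon}$ (Koltchinskii, 2022), and $d=o(n/\log^2n)$ for precision matrices and linear projection parameters (Chang and Kuchibhotla, 2026). For $d\asymp n$, the general results that we know assume either a Gaussian or Gaussian-like design (Sur and Candès, 2019; Bellec, 2022; Chen et al., 2024) or a linear model with additive errors (Cattaneo et al., 2018; Lei et al., 2018; Kline et al., 2020). We assume neither.

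Several ingredients are borrowed. For a known smooth $F$, an unbiased estimator of $\theta_i$ follows from integration by parts (Hudson, 1978), so the difficulty here is that $F$ is unknown. Penalized score estimation goes back to Cox (1985), Hyvärinen (2005) and Sriperumbudur et al. (2017). Leverage corrections of quadratic forms appear in Kline et al. (2020), and our use of representers is related to Hirshberg and Wager (2021). The variance estimator is modeled on the second order Stein formula of Bellec and Zhang (2021).

Section 2 defines the model and Section 3 describes the method. Section 4 states the main results, and Section 5 proves the first of them. Section 6 treats unbounded responses and random designs. The remaining proofs are in the appendix.

**Notation:** For a function $g$, let $g(Y)$ be the vector with entries $g(Y_i)$, and let $\bar g=\mathbb E g(Y)$. The symbols $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ refer to the law of $Y_i$. We write $\|g\|_F^2=\int g^2dF$ and $\|g\|_\infty=\sup_{[-1,1]}|g|$. The entrywise product is $\circ$, and weak convergence is $\rightsquigarrow$. The constants $c,C>0$ may change from line to line. So may $\Gamma$, which denotes a factor of the form $C\exp(C\sqrt{\log n})$.

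## 2 The Semiparametric Generalized Linear Model

**Definition 2.1 (Model).** Let $F$ be a nondegenerate probability measure on $[-1,1]$, and let $b(\theta)=\log\int e^{\theta y}F(dy)$. Given a deterministic $n\times d$ matrix $X$ and $\theta=X\beta$, the responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $q_i(y)=\exp\{\theta_iy-b(\theta_i)\}$ with respect to $F$.

Let $H$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $X$, and let $M=I-H$. Then $M\theta=M\mathbf 1=0$.

**Definition 2.2 (Estimable contrast).** A contrast $\tau=a^T\beta$ with $a\ne0$ is estimable if $X^Tw=a$ and $\mathbf 1^Tw=0$ for some $w\in\mathbb R^n$. We take the solution of least norm, so that $Mw=0$ and $\tau=w^T\theta$.

The vector $w$ contains the least squares weights. Thus $\|w\|_2$ is the least squares standard error in a linear model with unit noise. For one coefficient in a well conditioned design, $\|w\|_2\asymp n^{-1/2}$.

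**Definition 2.3 (Fisher information for location).** Let
$$I(F)=\sup_{g\in C^1}\Big(\int g'\,dF\Big)^2\Big/\mathrm{Var}_F(g).$$

By Huber (1964), $I(F)$ is finite exactly when $F$ has a density $f$ that is absolutely continuous on $\mathbb R$ and satisfies $\int f'^2/f<\infty$. In that case $I(F)$ equals this integral. The choice $g(y)=y$ shows that $I(F)\ge1$.

### 2.1 Revisit of Example 1: Selection Bias with Many Controls

Suppose that observation $i$ is retained independently with probability $g_1(Y_i)g_2(x_i)$. Given the retained set, Bayes' formula shows that the retained responses are independent and follow (1.1). The vector $\beta$ is unchanged, and the base measure is proportional to $g_1F$ (Ning et al., 2014, Section 2.1). Since $g_1$ may be discontinuous, we must allow rough base measures. In the Gaussian linear model, $\beta$ is the slope divided by the noise variance.

### 2.2 Revisit of Example 2: Heterogeneity through Many Fixed Effects

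The source indicators are columns of $X$. Our estimator depends on $X$ only through $w$ and $M$, so the sources may overlap in any pattern.

## 3 Semiparametric Inference

### 3.1 Residual Score Matching

Suppose for the moment that $I(F)<\infty$, and let $\psi_F=-f'/f$. Integration by parts gives
$$\mathbb E_i\psi_F=\theta_i,\qquad \mathrm{Cov}_i(\psi_F,g)=\mathbb E_ig'. \tag{3.1}$$
So the transformed responses $\psi_F(Y_i)$ follow a linear model. Since $M\theta=0$,
$$\mathbb E\{g(Y)^TM\psi_F(Y)\}=\sum_i M_{ii}\,\mathbb E_ig'. \tag{3.2}$$
It follows that $\psi_F$ minimizes the expectation of $\|Mg(Y)\|_2^2-2\sum_iM_{ii}g'(Y_i)$. This criterion involves neither $\beta$ nor $F$.

We minimize it over a space of analytic functions. Fix $\rho>1$, and write $g=\sum_{k\ge0}g_kT_k$ in Chebyshev polynomials. Define
$$\langle g,h\rangle=\sum_{k\ge1}\rho^{2k}g_kh_k,\qquad |g|_{\mathcal K}^2=\langle g,g\rangle,\qquad \|g\|_{\mathcal K}^2=g_0^2+|g|^2_{\mathcal K},$$
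and let $\mathcal K=\{g:\|g\|_{\mathcal K}<\infty\}$. Put
$$\widehat A(g,h)=\frac1n g(Y)^TMh(Y),\qquad \widehat L(g)=\frac1n\sum_iM_{ii}g'(Y_i).$$
For $t>0$, let
$$\widehat\psi_t=\operatorname*{argmin}_{g\in\mathcal K}\big\{\widehat A(g,g)-2\widehat L(g)+t|g|_{\mathcal K}^2\big\}, \tag{3.3}$$
with the additive constant chosen to make the sample mean zero. By the representer theorem, (3.3) is a linear system of order at most $2n$. Our estimator is
$$\widehat\tau=\sum_iw_i\widehat\psi_\lambda(Y_i),\qquad \lambda=n^{-1}\exp\{(\log n)^{3/4}\}. \tag{3.4}$$

If we kept only linear functions and dropped the penalty, (3.3) would return $y/\widehat\sigma^2$ up to a constant, where $\widehat\sigma^2$ is the usual unbiased residual variance. So (3.4) extends the classical estimator for the Gaussian linear model.

### 3.2 Confidence Interval and Hypothesis Test

Let $\mu=n^{-1/4}$, $\widehat\psi=\widehat\psi_\lambda$ and $\widehat\phi=\widehat\psi_\mu$. Define
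$$\widehat g=\operatorname*{argmin}_{g\in\mathcal K}\big\{\widehat A(g,g)-2n^{-1}w^Tg(Y)+\mu|g|_{\mathcal K}^2\big\},$$
and put $\widehat v=w-M\widehat g(Y)$ and $\widehat s=\widehat\psi(\widehat\psi-\widehat\phi)+\widehat\phi'$. The variance estimator is
$$\widehat V=\sum_i\widehat v_i^2\,\widehat s(Y_i)+\sum_{i,j}M_{ij}^2\,\widehat g'(Y_i)\widehat g'(Y_j). \tag{3.5}$$
The confidence interval of level $1-\omega$ is $\widehat\tau\pm\Phi^{-1}(1-\omega/2)\widehat V^{1/2}$. To test $H_0:\tau=\tau_0$, we compare $(\widehat\tau-\tau_0)^2/\widehat V$ with $\chi_1^2$. If $\widehat V\le0$, we report the whole line and do not reject.

## 4 Main Results

The measure $F$ is fixed, while $X$, $\beta$ and $a$ may vary arbitrarily with $n$. The results are therefore uniform over designs, coefficients and contrasts. We do not claim uniformity in $F$.

**Assumption 4.1.** There are constants $\kappa<1$ and $B\ge1$ such that
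$$\mathrm{rank}(H)\le\kappa n,\qquad \|\theta\|_\infty\le B\sqrt{\log n},\qquad n^{-1}\sum_ie^{6|\theta_i|}\le B.$$
The constant $\rho$ satisfies $1<\rho^3\le1+(1-\kappa)^2/(2B^2)$.

There is no condition on the eigenvalues or leverages of the design. The bounds on $\theta$ allow sub-Gaussian linear predictors.

**Assumption 4.2.** The absolutely continuous part of $F$ is not zero.

This requires no smoothness. The rate is governed by the regularized Fisher information
$$J_n=\sup_{g\in\mathcal K}\frac{(\int g'\,dF)^2}{\mathrm{Var}_F(g)+\lambda|g|_{\mathcal K}^2},$$
which satisfies $1/3\le J_n\le I(F)$.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2,
$$\widehat\tau-\tau=\|w\|_2\{U_n+o_{\mathbb P}(J_n^{1/2})\},$$
where $U_n$, defined in (5.7), has mean zero. If $\|\theta\|_\infty\le B$, then $\mathbb EU_n^2\le CJ_n$. If in addition $I(F)<\infty$, then
$$\mathbb EU_n^2\le(1+C\|\theta\|_\infty)\,I(F)+o(1).$$
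The constant $C$ depends only on $\kappa$, $B$ and $\rho$.

*Proof.* See Section 5. □

The next proposition covers rough base measures. With $p=1$, it applies to any measurable density that is bounded below on a finite union of intervals and vanishes elsewhere. Atoms may be added on those intervals.

**Proposition 4.1.** Suppose that the support of $F$ is a finite union of nondegenerate intervals, and that every interval of length $\ell$ inside the support has mass at least $c\ell^p$. Then $J_n\le C(\log n)^{2p+4}$.

*Proof.* See Appendix A.2. □

A normal limit requires, already for least squares, that no observation be too influential.

**Assumption 4.3.** For some constant $B'$, each of
$$J_n,\qquad \sqrt n\,\|w\|_\infty/\|w\|_2,\qquad \sup_{\|h\|_\infty\le1}\|H\bar h\|_\infty$$
is at most $\exp(B'\sqrt{\log n})$.

The first bound holds if $I(F)<\infty$, and also under Proposition 4.1. The third holds if the rows of $H$ have bounded $\ell_1$ norms, as in one-way and complete two-way layouts. Section 6 verifies the last two for random designs.

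**Theorem 4.2.** Under Assumptions 4.1, 4.2 and 4.3,
$$(\widehat\tau-\tau)/\widehat V^{1/2}\rightsquigarrow N(0,1)\qquad\text{and}\qquad \widehat V/\|w\|_2^2=\mathbb EU_n^2+o_{\mathbb P}(1).$$
Hence the interval and the test in Section 3.2 have asymptotically exact levels.

*Proof.* See Appendix A.1. □

We now turn to lower bounds. Let $F^{*k}$ be the $k$-fold convolution of $F$.

**Theorem 4.3.** Fix $\kappa\in(0,1)$ and an integer $k\ge1$. For large $n$, there are a design with $\mathrm{rank}(H)\le\kappa n$ and $\max_iH_{ii}=1/k$, and an estimable contrast, with the following property. For every $F$, all $\alpha,x>0$, and all estimators $\widetilde\tau$, which may depend on $F$,
$$\liminf_{n\to\infty}\sup_{\|X\beta\|_\infty\le\alpha}\mathbb P\big(|\widetilde\tau-\tau|>x\|w\|_2\big)\ge2\Phi\Big(-x\big/\sqrt{k\,I(F^{*k})}\Big).$$
The right side equals one if $I(F^{*k})=\infty$.

*Proof.* See Appendix A.3. □

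**Corollary 4.1.** Fix $\kappa\in(0,1)$ and $F$. Consider all sequences of designs, coefficients and estimable contrasts with $\mathrm{rank}(H)\le\kappa n$ and $\|\theta\|_\infty\le1$. The following are equivalent.

(a) $I(F)<\infty$.

(b) The estimator (3.4), which does not use $F$, has error $O_{\mathbb P}(\|w\|_2)$ along every such sequence.

(c) Some estimator, which may use $F$, has error $O_{\mathbb P}(\|w\|_2)$ along every such sequence.

*Proof.* Theorem 4.1 with $B=e^6$ shows that (a) implies (b), and (b) implies (c). Theorem 4.3 with $k=1$ shows that (c) implies (a). □

**Remark 4.1.** When $I(F)<\infty$, the design in Theorem 4.3 satisfies Assumption 4.3. For $k=1$, Theorems 4.1 and 4.2 therefore show that $\widehat\tau$ attains the lower bound, including its constant, as $\alpha\downarrow0$. This is optimality in the worst design. We do not claim efficiency when $d$ is small, or that the exponent in Proposition 4.1 is sharp. If $F$ has an atom, then $I(F^{*k})=\infty$ for every $k$, so no constant bound on the leverages restores the exact root-$n$ rate.

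## 5 Proof of Theorem 4.1

The proof has three steps. We first write $\tau$ as an average derivative. We then control the solution of (3.3). Finally, we expand $\widehat\tau$.

By homogeneity, we assume that $\|w\|_2^2=n$. Let $\mathcal E$ be the closed ellipse with foci $\pm1$ whose semi-axes sum to $\rho^3$, and let $\|m\|_{\mathcal E}=\sup_{\mathcal E}|m|$. We use the following facts, proved in Appendix B.1.

**Lemma 5.1.** Let $g\in\mathcal K$, and let $m$ be analytic on $\mathcal E$ and real on $[-1,1]$.

(a) $\|g\|_\infty+\|g'\|_\infty\le C\|g\|_{\mathcal K}$. If $g$ has mean zero under some probability measure on $[-1,1]$, then $\|g\|_{\mathcal K}\le C|g|_{\mathcal K}$.

(b) $\|mg\|_{\mathcal K}\le2\|m\|_{\mathcal E}\|g\|_{\mathcal K}$, $\;\|m'\|_{\mathcal K}\le C\|m\|_{\mathcal E}$, and $|\langle m,g\rangle|\le C\|m\|_{\mathcal E}\|g\|_\infty$.

(c) Under Assumption 4.2, $\|g\|_\infty\le C_F\|g\|_F^\delta\|g\|_{\mathcal K}^{1-\delta}$, where $C_F$ and $\delta\in(0,1)$ depend only on $F$ and $\rho$.

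**Step 1: Write $\tau$ as an average derivative.** Let $S=n^{-1}\sum_iM_{ii}q_i$ and $q_\bullet=n^{-1}\sum_iq_i$. The expectations of $\widehat A$ and $\widehat L$ are
$$A(g,h)=\frac1n\Big\{\sum_iM_{ii}\mathrm{Cov}_i(g,h)+\bar g^TM\bar h\Big\},\qquad L(g)=\int g'S\,dF.$$
Since $|b(\theta_i)|\le|\theta_i|$, we have $e^{-2|\theta_i|}\le q_i\le e^{2|\theta_i|}$ on $[-1,1]$, and $|q_i(z)|\le e^{3|\theta_i|}$ for complex $|z|\le2$. By the Cauchy–Schwarz inequality and $\mathrm{tr}M\ge(1-\kappa)n$,
$$n^{-1}\sum_iM_{ii}e^{-2|\theta_i|}\ge c_0:=(1-\kappa)^2/B.$$
Hence $S\ge c_0$ on $[-1,1]$, and similarly $1/B\le q_\bullet\le B$. Since $A$ is unchanged by adding constants,
$$c_0\mathrm{Var}_F(g)\le A(g,g)\le B\,\mathrm{Var}_F(g). \tag{5.1}$$
Also $|S'(z)|\le B$ for $|z|\le2$, and every point of $\mathcal E$ is within $\rho^3-1\le c_0/(2B)$ of $[-1,1]$. Therefore $|S|\ge c_0/2$ on $\mathcal E$.

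We work in the Hilbert space $\mathcal G=\{g\in\mathcal K:\int gq_\bullet\,dF=0\}$. On this space, $\|g\|_F^2\le B^2\mathrm{Var}_F(g)$ and $\|g\|_{\mathcal K}\le C|g|_{\mathcal K}$. Additive constants do not affect $\widehat\tau$, so in this section we center $\widehat\psi_t$ to lie in $\mathcal G$.

**Lemma 5.2.** Under Assumption 4.1, let $r\in\mathcal K$ satisfy $\int r\,dF=0$. There is $g_r\in\mathcal G$ such that
$$A(g_r,h)=\int rh\,dF\quad\text{for all }h\in L^2(F),\qquad\text{and}\qquad L(g_r)=\int r'\,dF.$$
Moreover, $\|g_r\|_{\mathcal K}\le C\|r\|_{\mathcal K}$. If $r$ is analytic on $\mathcal E$, then so is $g_r$, and $\|g_r\|_{\mathcal E}\le C\|r\|_{\mathcal E}$.

*Proof.* By (5.1) and the Riesz theorem, the first equation has a solution $g\in L^2(F)$ with $\int gq_\bullet\,dF=0$ and $\|g\|_F\le C\|r\|_F$. Let $c_i=(M\bar g)_i-M_{ii}\bar g_i$ and $R=n^{-1}\sum_ic_iq_i$. Then
$$A(g,h)=\int(Sg+R)h\,dF,$$
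so $Sg+R=r$ holds $F$-almost everywhere. Since $\|c\|_2\le2\|\bar g\|_2\le C\sqrt n\,\|r\|_F$, the Cauchy–Schwarz inequality gives $\|R\|_{\mathcal E}\le C\|r\|_F$.

Define $g_r=(r-R)/S$ at every point, including points outside the support of $F$. It equals $g$ almost everywhere. The norm bounds follow from $|S|\ge c_0/2$ and Lemma 5.1(b). The equation $Sg_r+R=r$ is now an identity between analytic functions, so we may differentiate it. Using $q_i'=\theta_iq_i$, we get
$$r'=Sg_r'+\frac1n\sum_i\theta_i(M_{ii}g_r+c_i)q_i.$$
Integration against $F$ gives $\int r'dF=L(g_r)+n^{-1}\theta^TM\bar g$. The last term vanishes because $M\theta=0$. □

Apply the lemma to $r^*=n^{-1}\sum_iw_iq_i$. We have $\int r^*dF=0$, $\|r^*\|_{\mathcal E}\le C$ and $\int r^{*\prime}dF=\tau/n$. Thus $g^*=g_{r^*}$ satisfies
$$\|g^*\|_{\mathcal E}\le C,\qquad A(g^*,h)=n^{-1}w^T\bar h,\qquad L(g^*)=\tau/n. \tag{5.2}$$
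In particular, the linear functional $Z(h)=n^{-1}w^Th(Y)-\widehat A(g^*,h)$ has mean zero for every $h$.

**Step 2: Control $\widehat\psi_t$.** For $t\in\{\lambda,\mu\}$ and large $n$, give $\mathcal G$ the norm $\|g\|_t^2=A(g,g)+t|g|_{\mathcal K}^2$. Let $\psi_t\in\mathcal G$ solve
$$A(\psi_t,g)+t\langle\psi_t,g\rangle=L(g)\qquad\text{for all }g\in\mathcal G.$$
The next lemma replaces (3.1) when $F$ is rough.

**Lemma 5.3.** We have $\|\psi_t\|_t\le CJ_n^{1/2}$. With $\theta_\bullet=n^{-1}\sum_i\theta_i$, for all $i$ and $h\in\mathcal K$,
$$|\mathbb E_i\psi_t-(\theta_i-\theta_\bullet)|\le\Gamma\sqrt{tJ_n},\qquad |\mathrm{Cov}_i(\psi_t,h)-\mathbb E_ih'|\le\Gamma\sqrt{tJ_n}\,|h|_{\mathcal K}. \tag{5.3}$$

*Proof.* Write $L(g)=\int(Sg)'dF-\int S'g\,dF$. The definition of $J_n$, Lemma 5.1(b) and $t\ge\lambda$ give $|L(g)|\le CJ_n^{1/2}\|g\|_t$. This proves the first claim.

For $r\in\mathcal K$ with $\int r\,dF=0$, Lemma 5.2 gives
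$$\Big|\int r'dF-\int r\psi_t\,dF\Big|=|L(g_r)-A(g_r,\psi_t)|=t|\langle\psi_t,g_r\rangle|\le C\sqrt{tJ_n}\,\|r\|_{\mathcal K}.$$
Take $r=q_i-q_\bullet$ and then $r=(h-\mathbb E_ih)q_i$, and use $\|q_i\|_{\mathcal E}\le\Gamma$. □

**Lemma 5.4.** In the dual and Hilbert–Schmidt norms induced by $\|\cdot\|_t$,
$$\mathbb E\|\widehat L-L\|^2\le\frac C{nt},\qquad \mathbb E\|\widehat A-A\|^2\le\frac\Gamma{nt},\qquad \mathbb E\|Z\|^2\le\frac\Gamma n.$$
Also, $\sup_{\|h\|_t\le1}n^{-1}\|h(Y)\|_2^2=O_{\mathbb P}(\log n)$.

*Proof.* Let $(e_k)$ be an orthonormal basis of $(\mathcal G,\|\cdot\|_t)$, and let $N(y)=\sum_ke_k(y)^2$. Lemma 5.1(a) gives $N\le C/t$ and $\sum_ke_k'^2\le C/t$. The second inequality and independence give the bound on $\widehat L-L$.

If $g\in\mathcal G$ has $g_1=\dots=g_{j-1}=0$, then $\|g\|_\infty\le C\rho^{-j}|g|_{\mathcal K}$. By the min-max principle, the $j$th eigenvalue of the form $\|\cdot\|_F^2$ relative to $|\cdot|_{\mathcal K}^2$ is at most $C\rho^{-2j}$. Hence, by (5.1),
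$$\int N\,dF\le C\sum_j\min(1,\rho^{-2j}/t)\le C\log n.$$
This proves the last claim.

Let $M^\circ$ be $M$ with its diagonal set to zero, so that $\|M^\circ\|_{\rm op}\le1$. The terms of $n\widehat A(g,h)$ that involve $Y_i$ are
$$M_{ii}g(Y_i)h(Y_i)+g(Y_i)\{M^\circ h(Y)\}_i+h(Y_i)\{M^\circ g(Y)\}_i.$$
In each of the last two products, the factors are independent. The Efron–Stein inequality and $q_i\le\Gamma$ therefore give
$$\mathrm{Var}\,\widehat A(g,h)\le\Gamma n^{-1}\big(\|gh\|_F^2+\|g\|_F^2\|h\|_F^2\big).$$
Summing over $g=e_k$ and $h=e_l$ yields $\Gamma n^{-1}\{\int N^2dF+(\int N\,dF)^2\}\le\Gamma/(nt)$. Since $g^*$ is bounded, the same inequality gives $\mathrm{Var}\,Z(e_k)\le\Gamma\|e_k\|_F^2/n$. Summing over $k$ completes the proof. □

The first order condition of (3.3) gives
$$\widehat A(\widehat\psi_t-\psi_t,\cdot)+t\langle\widehat\psi_t-\psi_t,\cdot\rangle=(\widehat L-L)-(\widehat A-A)(\psi_t,\cdot).$$
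Our choice of $\lambda$ ensures that $\Gamma/(n\lambda)\to0$ for every $\Gamma$. So the form on the left is at least $\|\cdot\|_t^2/2$ with probability tending to one, and
$$\|\widehat\psi_t-\psi_t\|_t=O_{\mathbb P}\Big(\Gamma\sqrt{J_n/(nt)}\Big). \tag{5.4}$$
Finally, Lemma 5.1(b), (c) and (5.2) give
$$t|\langle g^*,h\rangle|\le C_F\,t^{(1+\delta)/2}\|h\|_t\qquad\text{for all }h\in\mathcal G. \tag{5.5}$$

**Step 3: Expand $\widehat\tau$.** Write $\psi=\psi_\lambda$. Evaluate the first order condition of (3.3) at $g^*$ and use (5.2). This gives
$$\frac{\widehat\tau-\tau}{\sqrt n}=\sqrt n\{Z(\psi)+(\widehat L-L)(g^*)\}+\underbrace{\sqrt n\,Z(\widehat\psi-\psi)}_{I_1}-\underbrace{\sqrt n\,\lambda\langle g^*,\widehat\psi\rangle}_{I_2}. \tag{5.6}$$
By Lemma 5.4 and (5.4), $I_1=O_{\mathbb P}(\Gamma\sqrt{J_n/(n\lambda)})$. By (5.5), $I_2=O_{\mathbb P}(\sqrt{n\lambda}\,\lambda^{\delta/2}J_n^{1/2})$. Both are $o_{\mathbb P}(J_n^{1/2})$.

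To describe the leading term, let $u=w-M\bar g^*$ and define
$$\xi_i=g^*(Y_i)-\mathbb E_ig^*,\qquad \varepsilon_i=\psi(Y_i)-\mathbb E_i\psi,\qquad \sigma_i^2=\mathbb E\varepsilon_i^2,$$
$$\eta_i=g^{*\prime}(Y_i)-\xi_i\varepsilon_i,\qquad \zeta_i=u_i\varepsilon_i+M_{ii}(\eta_i-\mathbb E\eta_i).$$
We have $nZ(\psi)=(u-M\xi)^T(\bar\psi+\varepsilon)$, and this has mean zero. So the leading term of (5.6) equals $U_n-n^{-1/2}\xi^TM\bar\psi$, where
$$U_n=\frac1{\sqrt n}\Big\{\sum_i\zeta_i-\sum_{i\ne j}M_{ij}\xi_i\varepsilon_j\Big\}. \tag{5.7}$$
By (5.3) and $M\theta=M\mathbf 1=0$, we have $\|M\bar\psi\|_2\le\Gamma\sqrt{n\lambda J_n}$. Hence $n^{-1/2}\xi^TM\bar\psi=o_{\mathbb P}(J_n^{1/2})$, which proves the expansion.

The two sums in (5.7) are uncorrelated, and
$$n\,\mathbb EU_n^2=\sum_i\mathbb E\zeta_i^2+\sum_{i\ne j}M_{ij}^2\big\{\sigma_j^2\,\mathbb E\xi_i^2+\mathbb E(\xi_i\varepsilon_i)\,\mathbb E(\xi_j\varepsilon_j)\big\}. \tag{5.8}$$
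Here $\xi_i$ and $g^{*\prime}$ are bounded, $\sum_jM_{ij}^2\le1$, and $\sigma_i^2\le Ce^{2|\theta_i|}J_n$. Thus
$$\mathbb EU_n^2\le CJ_n\cdot\frac1n\sum_i(1+u_i^2)e^{2|\theta_i|}. \tag{5.9}$$
Since $\|u\|_2^2\le Cn$, this is at most $CJ_n$ when $\|\theta\|_\infty\le B$.

Suppose also that $I(F)<\infty$. By (3.2), $L=A(\psi_F,\cdot)$, so $\psi$ minimizes $A(g-\psi_F,g-\psi_F)+\lambda|g|_{\mathcal K}^2$. Polynomials are dense in $L^2(F)$, so (5.1) gives $\mathrm{Var}_F(\psi-\psi_F)\to0$. Therefore $\sigma_i^2\le e^{2\|\theta\|_\infty}I(F)+o(1)$, uniformly in $i$.

Moreover, $r^*=n^{-1}\sum_iw_i(q_i-1)$, so $\|g^*\|_{\mathcal E}\le C\|\theta\|_\infty$. The difference $U_n-n^{-1/2}\sum_iw_i\varepsilon_i$ is linear in $g^*$. By the calculation leading to (5.9), its variance is at most $C\|\theta\|_\infty^2I(F)$. The triangle inequality in $L^2$ gives the last claim of Theorem 4.1. □

## 6 Extensions to Unbounded Responses and Random Designs

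The invariance in Section 2.1 reduces unbounded responses to bounded ones. Let $\chi(y)=\max(1-y^2,0)^2$, and fix $R_0>0$. Retain observation $i$ with probability $\chi(Y_i/R_0)$, and replace $(Y_i,x_i)$ by $(Y_i/R_0,R_0x_i)$.

Given the retained set, these data follow Definition 2.1 with the same $\beta$. We call their base measure $F_0$. Theorems 4.1 and 4.2 then apply conditionally, with $w$ and $H$ computed from the retained rows.

If the original base measure has a positive $C^1$ density, then $I(F_0)<\infty$. Suppose that this density is further multiplied by a selection function that is bounded below on finitely many intervals and vanishes elsewhere. Then $F_0$ satisfies Proposition 4.1 with $p=3$.

**Corollary 6.1.** Let the observed pairs $(Y_i,x_i)$ be i.i.d. from (1.1). Assume that $(1,x_i)$ has bounded sub-Gaussian norm and that $\|\beta\|_2$ is bounded. Assume also that, for some $\epsilon\in(0,1)$ and $c>0$:

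(i) with probability tending to one, every set of at least $(1-\epsilon)n$ of the vectors $(1,x_i)$ has a Gram matrix with smallest eigenvalue at least $cn$;

(ii) $\mathbb E\chi(Y_1/R_0)\ge1-\epsilon/3$;

(iii) $F_0$ satisfies Assumption 4.2 and the bound on $J_n$ in Assumption 4.3.

Take $\rho$ close enough to one. Then the interval for $a^T\beta$ computed from the retained data has asymptotic coverage $1-\omega$ and length $O_{\mathbb P}(\|a\|_2\sqrt{J_n/n})$. If $I(F_0)<\infty$, the length is $O_{\mathbb P}(\|a\|_2/\sqrt n)$.

*Proof.* See Appendix B.2. □

For example, (i) holds for standard Gaussian rows whenever $d\le\kappa n$ and $\epsilon$ is small. This follows from the exponential tail bound for the smallest singular value and a union bound over subsets. The corollary does not require Gaussian rows, independent coordinates or a known covariance.

# Appendix

## A Proofs of Remaining Results in Section 4

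### A.1 Proof of Theorem 4.2

We keep the notation of Section 5, and write $g=g^*$, $\phi=\psi_\mu$ and $V=\mathbb EU_n^2$. The symbol $\approx$ means equality up to $O(n^{-c})$, uniformly in $i$.

Under Assumption 4.3, $J_n\le\Gamma$. So the remainders in Step 3 are $o_{\mathbb P}(1)$, and $(\widehat\tau-\tau)/\sqrt n=U_n+o_{\mathbb P}(1)$. Assumption 4.3 and Lemmas 5.1(a) and 5.3 also give
$$|u_i|\le\Gamma,\quad \mathbb E_i\psi^2+\mathbb E_i\phi^2\le\Gamma,\quad \mathbb E_i\psi^4\le\Gamma/\lambda,\quad \|\phi\|_{\mathcal K}\le\Gamma/\sqrt\mu. \tag{A.1}$$

**The variance is bounded below.** Let $\widetilde Y_i=Y_i-\mathbb EY_i$. By (5.3), $\mathbb E(\varepsilon_i\widetilde Y_i)\approx1$ and
$$\mathbb E(\varepsilon_i\xi_i\widetilde Y_i)\approx\mathbb E\{g'(Y_i)\widetilde Y_i+\xi_i\}=\mathbb E\{g'(Y_i)\widetilde Y_i\}.$$
Thus $\mathbb E(\zeta_i\widetilde Y_i)\approx u_i$. Since $Mw=0$,
$$\mathrm{Cov}(U_n,n^{-1/2}w^TY)\approx n^{-1}w^Tu=1.$$
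As $\mathrm{Var}(n^{-1/2}w^TY)\le1$, we conclude that $V\ge1-o(1)$.

**Asymptotic normality.** Let $M_<$ be the strictly lower triangular part of $M$. A dyadic splitting writes it as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $M$ on disjoint rows and columns. Hence $\|M_<\|_{\rm op}\le\lceil\log_2n\rceil$.

The variable $U_n$ is the sum of the martingale differences
$$D_i=n^{-1/2}\{\zeta_i-\xi_i(M_<\varepsilon)_i-\varepsilon_i(M_<\xi)_i\}.$$
By (A.1) and $\sum_jM_{ij}^2\le1$, we have $\sum_i\mathbb ED_i^4\le\Gamma/(n\lambda)$.

Let $Q$ be the sum of the conditional variances, and let $z=(\xi,\varepsilon)\in\mathbb R^{2n}$. Then
$$Q=\text{constant}+n^{-1}(l^Tz+z^T\Omega z),$$
where $l$ and $\Omega$ are deterministic, $\|l\|_2\le\Gamma\sqrt n$ and $\|\Omega\|_{\rm op}\le\Gamma$. The pairs $(\xi_i,\varepsilon_i)$ are independent and centered. So
$$\mathrm{Var}(z^T\Omega z)\le C\,\mathrm{tr}(\Omega^T\Omega)\max_i\mathbb E(\xi_i^4+\varepsilon_i^4)\le\Gamma n/\lambda,$$
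and $\mathrm{Var}\,Q\le\Gamma/(n\lambda)$. By Heyde and Brown (1970), the Kolmogorov distance from $U_n/\sqrt V$ to $N(0,1)$ is at most $C\{(\sum_i\mathbb ED_i^4+\mathrm{Var}\,Q)/V^2\}^{1/5}$. This tends to zero.

**The mean of an oracle variance estimator.** Let $v=w-Mg(Y)$, $s=\psi(\psi-\phi)+\phi'$, and
$$\widetilde V=\frac1n\sum_iv_i^2s(Y_i)+\frac1n\sum_{i,j}M_{ij}^2g'(Y_i)g'(Y_j).$$
Fix $i$, regard $\xi_i$ and $\varepsilon_i$ as functions of $Y_i$, and let $h\in\{1,\xi_i,\xi_i^2\}$. By Lemma 5.1(b), $h$ and $h'$ have bounded norms in $\mathcal K$, and $|h\phi|_{\mathcal K}\le\Gamma/\sqrt\mu$.

Using (5.3) at both levels gives $\mathbb E_i(h\phi)\approx\mathbb E_i(h\psi)$ and $\mathbb E_i(h'\phi)\approx\mathbb E_i(h'\psi)$. Using it at level $\lambda$ with the test function $h\phi$ gives $\mathbb E_i(h\phi\varepsilon_i)\approx\mathbb E_i(h'\phi+h\phi')$, because $\lambda/\mu\le n^{-c}$. Therefore
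$$\begin{aligned}\mathbb E_i(hs)&=\mathbb E_i(h\psi^2)-\bar\psi_i\,\mathbb E_i(h\phi)-\mathbb E_i(h\phi\varepsilon_i)+\mathbb E_i(h\phi')\\&\approx\mathbb E_i(h\psi\varepsilon_i-h'\psi)\approx\mathbb E_i(h\varepsilon_i^2-h'\varepsilon_i).\end{aligned}\tag{A.2}$$

Now $v_i=u_i-M_{ii}\xi_i-\gamma_i$, where $\gamma_i=(M^\circ\xi)_i$ is centered, is independent of $Y_i$, and satisfies $\mathbb E\gamma_i^4\le C$. Given $\gamma_i$, the function $v_i^2$ is a quadratic polynomial in $\xi_i$, and its derivative in $Y_i$ is $-2M_{ii}v_ig'$. So (A.2) and $\mathbb E\eta_i\approx0$ give
$$\begin{aligned}\mathbb E\{v_i^2s(Y_i)\}+M_{ii}^2\,\mathbb E_i(g'^2)&\approx\mathbb E\{v_i\varepsilon_i+M_{ii}g'(Y_i)\}^2\\&=\mathbb E(u_i\varepsilon_i+M_{ii}\eta_i-\gamma_i\varepsilon_i)^2\\&\approx\mathbb E\zeta_i^2+\sigma_i^2\sum_{j\ne i}M_{ij}^2\,\mathbb E\xi_j^2.\end{aligned}$$
For $i\ne j$, (5.3) gives $\mathbb E_ig'\cdot\mathbb E_jg'\approx\mathbb E(\xi_i\varepsilon_i)\,\mathbb E(\xi_j\varepsilon_j)$. Comparison with (5.8) shows that $\mathbb E\widetilde V\approx V$.

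**Concentration of $\widetilde V$.** Changing one response changes the second term of $\widetilde V$ by at most $C/n$. So that term has variance $O(1/n)$.

For the first term, replace $Y_i$ by an independent copy, and let $\Delta_i$ be the resulting bounded change in $\xi_i$. The sum of the terms with $j\ne i$ changes by
$$-2\Delta_i\{M^\circ(v\circ s(Y))\}_i+\Delta_i^2\{(M^\circ\circ M^\circ)s(Y)\}_i.$$
Both matrices have operator norm at most one. The Efron–Stein inequality therefore bounds the variance of the first term by
$$Cn^{-2}\sum_i\mathbb E\{(1+v_i^4)s(Y_i)^2\}\le\Gamma/(n\lambda),$$
where we used $|v_i|\le\Gamma+|\gamma_i|$ and (A.1). Hence $\widetilde V=V+o_{\mathbb P}(1)$.

**Replacing the oracle quantities.** The function $\widehat g$ satisfies
$$\widehat A(\widehat g-g,\cdot)+\mu\langle\widehat g-g,\cdot\rangle=Z-\mu\langle g,\cdot\rangle.$$
By Lemma 5.4 and (5.5),
$$|\widehat g-g|_{\mathcal K}=O_{\mathbb P}(\Gamma/\sqrt{n\mu}+\mu^{\delta/2})=O_{\mathbb P}(n^{-c}).$$
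So $\|\widehat g'-g'\|_\infty=O_{\mathbb P}(n^{-c})$, and the second terms of $\widehat V/n$ and $\widetilde V$ differ by $o_{\mathbb P}(1)$.

Assumption 4.3 and Hoeffding's inequality give $\mathbb E\|MT_k(Y)\|_\infty\le\Gamma$ for every $k$. Hence
$$\sup_{|h|_{\mathcal K}\le1}\|Mh(Y)\|_\infty\le\sum_k\rho^{-k}\|MT_k(Y)\|_\infty=O_{\mathbb P}(\Gamma).$$
It follows that $\|v\|_\infty=O_{\mathbb P}(\Gamma)$ and $\|\widehat v-v\|_\infty=O_{\mathbb P}(n^{-c})$.

By (5.4) and the last claim of Lemma 5.4, the empirical $L^2$ norms of $\widehat\psi-\psi$ and $\widehat\phi-\phi$ are $O_{\mathbb P}(\Gamma/\sqrt{n\lambda})$. This remains true under the sample centering of Section 3, because the sample means of $\psi$ and $\phi$ are $O_{\mathbb P}(\Gamma/\sqrt n)$. Also, $\|\widehat\phi'-\phi'\|_\infty=O_{\mathbb P}(\Gamma/(\mu\sqrt n))=O_{\mathbb P}(n^{-c})$. The Cauchy–Schwarz inequality now gives
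$$\frac1n\sum_i|\widehat s-s|(Y_i)=O_{\mathbb P}(\Gamma/\sqrt{n\lambda}),\qquad \frac1n\sum_i|s(Y_i)|=O_{\mathbb P}(\Gamma).$$
So the first terms also differ by $o_{\mathbb P}(1)$, and $\widehat V/n=V+o_{\mathbb P}(1)$. Slutsky's theorem completes the proof. □

### A.2 Proof of Proposition 4.1

Let $\int g\,dF=0$ and $\|g\|_F^2+\lambda|g|_{\mathcal K}^2\le1$. Truncate the Chebyshev series of $g$ at degree $D=\lceil C\log n\rceil$. For large $C$, this gives a polynomial $P$ with $\|g-P\|_\infty+\|g'-P'\|_\infty\le1$. In particular, $\|P\|_F\le2$.

Let $m$ be the maximum of $|P|$ on one interval of the support. Markov's polynomial inequality gives $|P'|\le CD^2m$ there. So $|P|\ge m/2$ on a subinterval of length $c/D^2$, and therefore $m^2D^{-2p}\le C$. Thus $|g'|\le CD^{p+2}$ on the support of $F$, and $J_n\le CD^{2p+4}$. □

### A.3 Proof of Theorem 4.3

Let $m=\lfloor\kappa n/(4k)\rfloor$ and $d=2m$. Let the columns of $X$ be the indicators of $d$ disjoint groups of $k$ rows. The other rows are zero. Take $a_j=1$ for $j\le m$ and $a_j=-1$ for $j>m$. Then $w_i=a_j/k$ on group $j$, $w_i=0$ elsewhere, and $\|w\|_2^2=d/k$.

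The group sums are sufficient. Each has a density $p_{\beta_j}(y)=\exp\{\beta_jy-kb(\beta_j)\}$ with respect to $F^{*k}$. Let $\pi$ be uniform on $[-\alpha,\alpha]$. For bounded $\varphi$, put $r_\varphi=\int p_\vartheta\,\varphi(\vartheta)\,\pi(d\vartheta)$. Fix $\varphi$ with $\int\varphi\,d\pi=0$, and define
$$\Delta=\int\vartheta\varphi(\vartheta)\,\pi(d\vartheta)=\int r_\varphi'\,dF^{*k},\qquad \mathcal I=\int\frac{r_\varphi^2}{r_1}\,dF^{*k}.$$
Assume that $\Delta\neq0$.

For a local parameter $z$, draw the $\beta_j$ independently, with densities $1+a_jz\varphi/\sqrt d$ relative to $\pi$. The group sums then have densities $r_1+a_jzr_\varphi/\sqrt d$. Pairing group $j$ with group $m+j$ gives a smooth i.i.d. model, with information $\mathcal I$ for $z$.

Under this prior, $\tau/\sqrt d$ has mean $z\Delta$ and variance at most $\alpha^2$. So it is within $\sqrt\alpha$ of $z\Delta$ with probability at least $1-\alpha$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) says that, in the worst case over $z$, the error in estimating $z\Delta$ exceeds any threshold at least as often as a $N(0,\Delta^2/\mathcal I)$ variable does. Hence the left side in Theorem 4.3 is at least
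$$2\Phi\big(-(x/\sqrt k+\sqrt\alpha)\sqrt{\mathcal I}/|\Delta|\big)-\alpha. \tag{A.3}$$
If $\mathcal I=0$, the law of the data does not depend on $z$, and (A.3) still holds.

It remains to choose $\varphi$. The functions $r_\varphi$ with $\int\varphi\,d\pi=0$ form a linear space. Its closure in $C^1[-k,k]$ contains $p_\vartheta-1$ for $|\vartheta|<\alpha$, and therefore all derivatives of $p_\vartheta$ in $\vartheta$ at zero. These derivatives are polynomials of every positive degree, with mean zero under $F^{*k}$. So the closure contains every $C^1$ function of mean zero.

Since $r_1\ge e^{-2k\alpha}$, we obtain $\sup_\varphi\Delta^2/\mathcal I\ge e^{-2k\alpha}I(F^{*k})$. The left side in Theorem 4.3 is nondecreasing in $\alpha$. We may therefore optimize (A.3) over $\varphi$ and let $\alpha\downarrow0$. □

## B Proofs of Lemma 5.1 and Corollary 6.1

### B.1 Proof of Lemma 5.1

Part (a) follows from $|T_k|\le1$, $|T_k'|\le k^2$ and the Cauchy–Schwarz inequality.

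For (b), note that $T_k\{(z+z^{-1})/2\}=(z^k+z^{-k})/2$. By Parseval's identity, the mean square of $g\{(z+z^{-1})/2\}$ on $|z|=\rho$ lies between $\|g\|_{\mathcal K}^2/4$ and $\|g\|_{\mathcal K}^2$. This gives the first bound and, with Cauchy's estimate, the second. The third follows from the coefficient bounds $|m_k|\le2\rho^{-3k}\|m\|_{\mathcal E}$ and $|g_k|\le2\|g\|_\infty$.

Part (c) is a standard propagation of smallness inequality (see Apraiz and Escauriaza, 2013), and we include the argument. Let $\|g\|_{\mathcal K}=1$. Then $g$ is bounded by $C$ on a fixed complex neighborhood of $[-1,1]$. So on any interval of small length $\ell$, it is within $C(C\ell)^D$ of a polynomial of degree less than $D$.

Suppose that $|g|\le\nu$ on a fraction $e_0\in(0,1/2]$ of such an interval. By the Remez inequality, on the whole interval
$$|g|\le(4/e_0)^D\{\nu+2C(C\ell)^D\}.$$
Choose $\ell$ with $4C\ell/e_0\le1/2$ and optimize over $D$. This gives $|g|\le C\nu^{\delta'}$ for some $\delta'>0$.

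By Assumption 4.2 and Chebyshev's inequality, $|g|\le C_F\|g\|_F$ on a fraction $e_0$ of $[-1,1]$, where $e_0$ depends only on $F$. The preceding bound therefore applies to some interval in a partition of $[-1,1]$ into intervals of length $\ell$. Apply it repeatedly to intervals that overlap by half. After $O(1/\ell)$ steps these cover $[-1,1]$, which proves (c). □

### B.2 Proof of Corollary 6.1

Condition on the retained set. With probability tending to one, its size is at least $(1-\epsilon/2)n$. The retained rows are i.i.d., and their density relative to the original law is at most $3/2$. So they remain sub-Gaussian.

Condition (i) forces $d\le(1-\epsilon)n$, and the $\theta_i$ are sub-Gaussian. Hence Assumption 4.1 holds with fixed constants, with probability tending to one. On such an event the retained Gram matrix has eigenvalues between $cn$ and $Cn$, so $\|w\|_2\asymp\|a\|_2/\sqrt n$.

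Let $\widetilde x_i=(1,R_0x_i)$ and $G_i=\sum_{j\ne i}\widetilde x_j\widetilde x_j^T$, where sums run over retained rows. Let $q(y)$ be the vector with entries $q_i(y)$. The Sherman–Morrison formula gives
$$w_i=(1-H_{ii})\,\widetilde x_i^TG_i^{-1}(0,a),$$
$$\{Hq(y)\}_i=H_{ii}q_i(y)+(1-H_{ii})\,\widetilde x_i^TG_i^{-1}\sum_{j\ne i}\widetilde x_jq_j(y).$$

Let $\mathcal A_i$ be the event that $G_i\succeq cnI$ and $\sum_{j\ne i}e^{4|\theta_j|}\le Cn$. It is independent of $\widetilde x_i$, and $\mathbb P(\cap_i\mathcal A_i)\to1$. On $\mathcal A_i$, the two vectors multiplying $\widetilde x_i^T$ have norms at most $C\|a\|_2/n$ and $C$. They are also independent of $\widetilde x_i$.

Scale $a$ so that $\|a\|_2=n$, and hence $\|w\|_2^2\asymp n$. Sub-Gaussian moment bounds and Fubini's theorem give
$$\|w\|_\infty+\int\|Hq(y)\|_\infty\,F(dy)\le e^{2\|\theta\|_\infty}+O_{\mathbb P}(\sqrt{\log n}),$$
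$$\|w\|_4+\int\|Hq(y)\|_4\,F(dy)=O_{\mathbb P}(n^{1/4}),$$
where $F=F_0$. Since $H\bar h=\int h(y)Hq(y)\,F(dy)$, the first bound verifies Assumption 4.3. The second gives $n^{-1}\sum_iu_i^4=O_{\mathbb P}(1)$.

By (5.9) and the Cauchy–Schwarz inequality, the conditional second moment of $U_n$ is $O_{\mathbb P}(J_n)$. Theorem 4.2 is uniform over designs, so we may apply it conditionally on the retained rows. This gives both the coverage and the length. □
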